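# When the Gaussian Kernelized Spatial Depth Determines the Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract**

The kernelized spatial depth (KSD) of Chen, Dang, Peng, and Bart was designed to capture the structure of a distribution. We ask whether it captures the whole distribution. The KSD records only the length of a vector in an infinite dimensional feature space, and only along a finite dimensional surface, so known characterization theorems do not apply. For the Gaussian kernel on $\mathbb{R}^n$, we prove that the KSD identifies a distribution among all probability distributions in two regimes. The first requires the mean kernel value of two independent observations to be below a constant depending on $n$. It contains every atomless distribution at all small bandwidths, and recovery in it is stable. The second requires tails that are sufficiently light relative to the kernel. It contains every compactly supported distribution at every bandwidth. We also show that any two distinct distributions have different KSD functions at all bandwidths outside a discrete set. Finally, for $n\ge2$, the depth values can be discarded. A compactly supported distribution with at least three support points that is not spherically symmetric is identified, among compactly supported distributions, by the way its KSD orders one arbitrarily small ball exterior to the supports. Whether every distribution is determined at every bandwidth remains open.

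**Index Terms**

Statistical depth function, kernelized spatial depth, characterization of distributions, depth contours, outlier detection, inverse problems.

## I. INTRODUCTION

A depth-based outlier detector replaces a distribution by one real function, its depth, and bases every decision on that function. Two populations with the same depth function receive the same detector at every threshold. It is therefore a basic question whether a depth loses information. This is known as the *characterization problem*.

Chen et al. [3] observed that the spatial depth [14] assigns large values to the empty center of a ring or a half-moon. They proposed to compute it in the feature space of a kernel, and showed by examples that the contours of the resulting KSD follow the data when the kernel is Gaussian. Their theorems concern false alarms. How much of the distribution is retained by the KSD, or by its contours, was not determined. We first review the two closest lines of work.

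### A. Characterization by Global Depths

Struyf and Rousseeuw [20] proved that the halfspace depth determines an empirical distribution, and Koshevoy [10] treated atomic measures. Nagy [12] showed that it does not determine distributions in general. Koltchinskii [9] proved that a distribution on $\mathbb{R}^n$ is determined by its vector-valued spatial distribution function. The spatial depth retains only the norm of that function. Boulmezaoud et al. [1] showed that a smooth convex function bounded from below is determined, up to a constant, by the norm of its gradient. A recent preprint [16] establishes the characterization property of the spatial depth itself. Chakraborty and Chaudhuri [2] and Gnettner et al. [5] studied the spatial depth in infinite dimensions, and Virta [22] defined a version for metric spaces.

To apply a characterization theorem for the spatial depth in a feature space, one needs the depth throughout that space. The KSD supplies it only on the image of the input space, which is a surface of infinite codimension for the Gaussian kernel.

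### B. Characterization by Kernel Means

A kernel is called characteristic if the mean feature vector determines the distribution. The Gaussian kernel is characteristic; see Sriperumbudur et al. [17]. Wynne and Nagy [23] identified the $h$-depth with a kernel mean, which settles its characterization problem for such kernels. This argument uses linearity in the distribution. The KSD normalizes each feature difference and then takes the norm of the average, so it leads to a quadratic inverse problem. We know of no earlier characterization theorem for the Gaussian KSD.

### C. An Overview of the Results

We say that the KSD *determines* $F$ if no other Borel probability distribution on $\mathbb{R}^n$ has the same KSD function at the same bandwidth. All results concern the Gaussian kernel.

- **Arbitrary tails.** The KSD determines $F$ whenever the mean kernel value under $F$ is below a constant depending only on $n$. No density or moment is assumed, and the result comes with a stability estimate.
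- **Arbitrary bandwidth.** The KSD determines every compactly supported distribution. More generally, one exponential square moment, measured on the scale of the kernel, suffices.
- **Arbitrary pairs.** Two distinct distributions can share a KSD function only at isolated bandwidths.
- **Contours without values.** For compactly supported distributions in dimension at least two, the ordering of one exterior ball identifies the distribution. The only exceptions are spherical distributions and distributions on at most two points.

### D. Outline of the Paper

Section II relates the KSD to kernel smoothing. Section III treats recovery from depth values, and Section IV treats recovery from contours. Section V lists the limitations. Proofs are given in the Appendix.

## II. THE KERNELIZED SPATIAL DEPTH AND KERNEL SMOOTHING

Let $\kappa(x)=\exp(-\|x\|^2/\sigma^2)$. Let $x\mapsto\phi_x$ be a feature map into a Hilbert space $\mathbb F$, so that $\langle\phi_x,\phi_y\rangle=\kappa(x-y)$. Put $S(v)=v/\|v\|$ for $v\ne0$, and $S(0)=0$. The KSD of a distribution $F$ is

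$$D_\kappa(x,F)=1-\Big\|\int S(\phi_y-\phi_x)\,dF(y)\Big\|,\qquad x\in\mathbb{R}^n .$$

For an empirical distribution, this equals the sample KSD of [3] away from the data points. A Gaussian kernel with a scale matrix reduces to the present case by a linear change of coordinates.

Define

$$\psi=1-\sqrt{1-\kappa},\qquad m_F=\kappa*F,\qquad H_F=\psi*F .$$

Note that $\kappa/2\le\psi\le\kappa$. The *mean similarity* of $F$ and its *dissimilarity-weighted measure* are

$$\lambda(F)=\iint\kappa(y-z)\,dF(y)\,dF(z),\qquad dF^\sharp=(1-m_F)\,dF .$$

For a sample, $\lambda(F)$ is the average entry of the Gram matrix. It is convenient to rescale the depth by the increasing transformation

$$U_F(x)=1+\lambda(F)-2\big(1-D_\kappa(x,F)\big)^2 .$$

*Proposition 1:* There is an absolute constant $C$ such that the following hold for every $F$.

(a) For every $x$ and every unit vector $\omega$,

$$F(\{x\})^2=\lim_{t\downarrow0}\frac12\sum_{\pm}\big(1-D_\kappa(x\pm t\omega,F)\big)^2-\big(1-D_\kappa(x,F)\big)^2 .$$

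(b) $|U_F-2H_F|\le C\sqrt{\lambda(F)}\,H_F$. In particular, $D_\kappa(x,F)\to1-\sqrt{(1+\lambda(F))/2}$ as $\|x\|\to\infty$.

(c) If $F$ is not a point mass, there is $c_F>0$ such that $U_F\ge c_F\,m_F$ outside a bounded set.

(d) $|U_F-\kappa*F^\sharp|\le C\,(\kappa^2*F)$.

By (a), the KSD reveals all atoms, so it determines every discrete distribution. By (b), it reveals $\lambda(F)$. Part (b) also qualifies the distinction drawn in [3] between depth and density. When the mean similarity is small, the rescaled KSD is a kernel density estimate up to a small relative error, with $\psi$ in place of $\kappa$. This approximation does not give uniqueness, because its error need not be small compared with $H_F-H_G$.

## III. RECOVERY FROM DEPTH VALUES

### A. Small Mean Similarity

The first theorem covers the regime in which the KSD is a local method.

*Theorem 1:* Let $n\ge1$ and $0<\gamma<1$. There are $c,C>0$, depending only on $n$ and $\gamma$, with the following property. Suppose that $\lambda(F)\le c$. For an arbitrary distribution $G$, put

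$$\eta=\sup_x|D_\kappa(x,F)-D_\kappa(x,G)|,\qquad a=\sup_x|F(\{x\})-G(\{x\})| .$$

Then $a\le2\sqrt\eta$ and

$$\sup_x|H_F(x)-H_G(x)|\le C(\eta+a)^{1-\gamma}. \tag{1}$$

In particular, the KSD determines $F$. Moreover, if $D_\kappa(\cdot,G_j)\to D_\kappa(\cdot,F)$ uniformly, then $G_j\to F$ weakly.

As $\sigma\to0$, the mean similarity decreases to $\sum_xF(\{x\})^2$. This gives the following consequence.

*Corollary 1:* For every atomless distribution $F$ on $\mathbb{R}^n$, there is $\sigma_0>0$ such that the KSD determines $F$ at each bandwidth $\sigma\le\sigma_0$.

The proof turns equality of depths into a transport equation for $H_F-H_G$ with a nonlocal remainder. Its vector field may be discontinuous, because $F$ and $G$ have no regularity. However, the field satisfies a one-sided Lipschitz bound, and that is enough for a maximum principle in a Hölder norm.

### B. Light Tails

For light tails, the mean similarity need not be small.

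*Theorem 2:* Suppose that

$$\int\exp(b\|y\|^2/\sigma^2)\,dF(y)<\infty\quad\text{for some } b>2. \tag{2}$$

Then the KSD determines $F$. If the support of $F$ has at least three points, then $G=F$ for every distribution $G$ whose KSD agrees with that of $F$ outside some bounded set.

Condition (2) holds at every bandwidth when $F$ has compact support. For a finite Gaussian mixture, it holds when $\sigma$ exceeds twice the largest standard deviation of any component in any direction.

The second assertion says that the scores of remote outliers already encode the whole distribution, including its interior. The proof extracts $F^\sharp$ from these scores and then recovers $F$ from $F^\sharp$.

Three support points are needed for this assertion. Suppose that $F$ has two atoms with masses $p$ and $1-p$. Away from the atoms,

$$\big(1-D_\kappa(x,F)\big)^2=1-2p(1-p)\big(1-\cos\theta(x)\big), \tag{3}$$

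where $\theta(x)$ is the angle between the two spatial signs. Exchanging the masses leaves (3) unchanged.

### C. Generic Bandwidths

The next result makes no assumption on either distribution.

*Theorem 3:* If $F\ne G$, the set of bandwidths at which $D_\kappa(\cdot,F)=D_\kappa(\cdot,G)$ has no accumulation point in $(0,\infty)$.

Thus a bandwidth drawn from a continuous law separates any given pair with probability one. The exceptional set may depend on the pair.

## IV. RECOVERY FROM DEPTH CONTOURS

The family of thresholded detectors depends only on the ordering induced by the depth, and so does its ROC curve. We say that $F$ and $G$ *order a set alike* if, for all $x,x'$ in the set,

$$D_\kappa(x,F)<D_\kappa(x',F)\iff D_\kappa(x,G)<D_\kappa(x',G).$$

*Theorem 4:* Let $n\ge2$. Let $F$ and $G$ have compact supports, that of $F$ containing at least three points. Let $\Omega$ be the unbounded component of the complement of the union of the supports. Suppose that, at some bandwidth, $F$ and $G$ order a nonempty open ball in $\Omega$ alike. Then either $F=G$, or $F$ and $G$ are spherically symmetric about a common point.

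Both exceptions are necessary. By (3), all distributions with the same two support points order the remaining points alike. The proof also shows that any two compactly supported spherical distributions with the same center, neither a point mass, order all sufficiently distant points alike.

In dimension at least two, a finite set has a connected complement, and a data set with at least three distinct points is not spherically symmetric. Hence we obtain the following statement about samples.

*Corollary 2:* Consider two finite data sets in $\mathbb{R}^n$, $n\ge2$, one of which has at least three distinct points. If their sample KSD functions, at a common bandwidth, order an open ball containing no data point alike, then the data sets have the same empirical distribution.

The contours drawn in [3] for the half-moon and the ring therefore determine, in principle, every observation from which they were computed.

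## V. CONCLUSIONS AND FUTURE WORK

The Gaussian KSD loses no information about a distribution that has small mean similarity, satisfies the tail condition (2), or is discrete. Under the hypotheses of Theorem 4, the contours alone identify every nonspherical distribution.

The results have some limitations.

- We do not prove that every distribution is determined at every bandwidth. The remaining case is a nondiscrete distribution that violates (2) and whose mean similarity is not small. Theorem 3 applies to it only one competitor at a time.
- The dependence of the constant $c$ in Theorem 1 on the dimension is not estimated.
- Theorems 2 and 4 are exact uniqueness results. They do not assert that recovery from noisy scores is stable.

Two directions seem especially useful.

- *Other kernels.* The proof of Theorem 1 rests on a lower bound for the Fourier transform of $\psi$. Other stationary kernels may admit a similar argument.
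- *Finite information.* It would be valuable to know how many depth comparisons are needed to approximate a training set.

## APPENDIX

We rescale so that $\sigma=1$, except where the bandwidth varies in the proof of Theorem 3. We write $\hat q(\xi)=\int e^{-i\xi\cdot x}q(x)\,dx$ and

$$\|h\|_\gamma=\|h\|_\infty+\sup_{x\ne x'}\frac{|h(x)-h(x')|}{\|x-x'\|^\gamma}.$$

The following classical results are used.

**(F1)** (Hardy [6]; see [4] for $\mathbb{R}^n$.) If $|f(x)|\le Ce^{-A\|x\|^2}$ with $A>1$, and $|\hat f(\xi)|\le Ce^{-\|\xi\|^2/4}$, then $f=0$.

**(F2)** ([18, Ch. VI].) A Fourier multiplier with $|\partial^\beta\tau(\xi)|\le C_\beta(1+\|\xi\|)^{-|\beta|}$ for all $\beta$ is bounded in $\|\cdot\|_\gamma$, for $0<\gamma<1$. The bound depends only on $n$, $\gamma$ and finitely many $C_\beta$.

**(F3)** (Phragmén–Lindelöf [21, Ch. V].) An entire function of exponential type on $\mathbb C$ that decays faster than every exponential along a ray is zero.

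**(F4)** (Pólya [13]; Wiman [21, Ch. VIII].) If $A$ and $s$ are entire, $s$ is not a polynomial, and $A\circ s$ has finite order, then $A$ has order zero. A nonconstant entire function $A$ of order less than $1/2$ satisfies $\limsup_{r\to\infty}\min_{|w|=r}|A(w)|=\infty$.

**(F5)** (Cartan's identity [7, Ch. 1].) For a nonconstant entire $s$, the average of the Nevanlinna counting function $N(r,w,s)$ over $w$ on a fixed circle is $T(r,s)+O(1)$. If $T(r,s)=O(r)$, then $s$ has exponential type.

**(F6)** ([11, Ch. 2].) Let $F\le\nu$ be finite Borel measures on $\mathbb{R}^n$. For $\nu$-almost every $x$, as $r\downarrow0$, we have $F(B(x,r))/\nu(B(x,r))\to(dF/d\nu)(x)$ and $\liminf r^{-n}\nu(B(x,r))>0$.

**Proof of Proposition 1:** Let $p=F(\{x\})$. As $t\downarrow0$, the sign $S(\phi_x-\phi_{x\pm t\omega})$ tends to $\mp v$, where $v$ is the normalized derivative of $\phi$ at $x$ in the direction $\omega$. The contribution of the points $y\ne x$ is continuous at $x$ by dominated convergence. The parallelogram law now gives (a).

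Put $g=\sqrt{1-\kappa}$. Fix $x$, and let $\kappa_y,g_y,\psi_y$ denote values at $y-x$. Define

$$e_y=\frac{\phi_y-\kappa_y\phi_x}{g_y}\quad(y\ne x),\qquad e_x=0 .$$

Then $e_y\perp\phi_x$, $\|e_y\|^2\le1+\kappa_y$, and

$$S(\phi_y-\phi_x)=\frac{e_y-g_y\phi_x}{\sqrt2},\qquad e_y-\phi_y=\psi_ye_y-\kappa_y\phi_x . \tag{4}$$

In particular, $\|e_y-\phi_y\|\le3\kappa_y$. Let $\bar e$, $\bar\phi$ and $w$ be the $F$-integrals of $e_y$, $\phi_y$ and $\psi_ye_y$. The first identity in (4) gives

$$2\big(1-D_\kappa(x,F)\big)^2=(1-H_F(x))^2+\|\bar e\|^2. \tag{5}$$

The second gives $\bar e-w=\bar\phi-m_F(x)\phi_x$, whose squared norm is $\lambda(F)-m_F(x)^2$. Hence, at $x$,

$$U_F=2H_F-2\langle w,\bar e\rangle-H_F^2+m_F^2+\|w\|^2 .$$

Since $\|w\|\le\sqrt2\,m_F(x)$ and $\|\bar e-\bar\phi\|\le3m_F(x)$, we obtain

$$U_F(x)=2\int\psi_y\big(1-\langle e_y,\bar\phi\rangle\big)\,dF(y)+O\big(m_F(x)^2\big) \tag{6}$$

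with an absolute constant.

Part (b) follows from $\|\bar\phi\|=\sqrt{\lambda(F)}$ and $m_F\le\min\{\sqrt{\lambda(F)},2H_F\}$. Part (d) follows from

$$2\psi_y=\kappa_y+O(\kappa_y^2),\qquad \langle e_y,\bar\phi\rangle=m_F(y)+O(\kappa_y),\qquad m_F^2\le\kappa^2*F .$$

For (c), write $v(y)=\langle v,\phi_y\rangle$ for $v\in\mathbb F$. For $y\neq x$, we have $\langle e_y,v\rangle=(v(y)-v(x))/g_y+g_yv(x)$ and $g_y\ge\frac12\min\{1,\|y-x\|\}$. Therefore

$$|\langle e_y,v\rangle|\le|v(x)|+2(1+R)\sup_{B(x,R)}\|\nabla v\|\qquad\text{if }\|y-x\|\le R. \tag{7}$$

If $F$ is not a point mass, choose $R$ with $(1+e^{-R^2})\lambda(F)<1$. For $\|y-x\|>R$, the Cauchy–Schwarz inequality bounds $\langle e_y,\bar\phi\rangle$ by a constant less than one. For $\|y-x\|\le R$, this inner product tends uniformly to zero as $\|x\|\to\infty$ by (7), because $m_F$ and $\nabla m_F$ vanish at infinity. Now (6) gives (c). □

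The next two lemmas prepare for Theorem 1. Call $q$ a *cone function of size $A$* if it is continuous on $\mathbb{R}^n$, smooth away from zero, and

$$|\partial^\alpha q(y)|\le A\,C_\alpha\big(1+\|y\|^{1-|\alpha|}\big)e^{-\|y\|^2/4}\qquad(y\ne0)$$

for every $\alpha$. In each use, the constants $C_\alpha$ depend only on $n$ and $\alpha$. Since $g(y)$ is $\|y\|$ times a smooth positive function, $\psi$ is a cone function of size one.

*Lemma 1:* We have $\hat\psi>0$. If $q$ is a cone function of size $A$ and $\mu$ is a finite signed measure, then

$$\|q*\mu\|_\gamma\le C_{n,\gamma}\,A\,\|\psi*\mu\|_\gamma .$$

*Proof:* We first show that

$$|\partial^\beta\hat q(\xi)|\le C_\beta A(1+\|\xi\|)^{-n-1-|\beta|}. \tag{8}$$

Only $\|\xi\|\ge1$ needs attention. After subtracting the Schwartz function $q(0)\kappa$, we have $|\partial^\alpha q(y)|\le C_\alpha A\|y\|^{1-|\alpha|}$ near zero for all $\alpha$, including $\alpha=0$. Split $y^\beta q(y)$ by a smooth cutoff at radius $1/\|\xi\|$. The $L^1$ norm of the inner part is at most $CA\|\xi\|^{-n-1-|\beta|}$. Integrating the outer part by parts more than $n+1+|\beta|$ times gives the same bound. This proves (8).

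The binomial series gives $\psi=\sum_{j\ge1}a_j\kappa^j$ with $a_j\ge cj^{-3/2}$. Keeping the terms with $j\ge1+\|\xi\|^2$, we find

$$\hat\psi(\xi)=\sum_ja_j(\pi/j)^{n/2}e^{-\|\xi\|^2/(4j)}\ge c_n(1+\|\xi\|)^{-n-1}.$$

Together with (8) for $q$ and for $\psi$, this shows that $\hat q/(A\hat\psi)$ satisfies the hypothesis of (F2). The multiplier $\hat q/\hat\psi$ maps $\psi*\mu$ to $q*\mu$. □

For $y\neq0$ we have $\nabla\psi(y)=-\kappa(y)y/g(y)$, which has norm at most one. We set $\nabla\psi(0)=0$, and define the gradient of a convolution with $\psi$ by convolving with this vector field.

*Lemma 2:* There is a continuous function $r$ such that, for all $x,y,z$,

$$\langle e_y,e_z\rangle=2\nabla\psi(y-x)\cdot\nabla\psi(z-x)+\kappa(y-z)+r(y-x,z-x). \tag{9}$$

The function $r(\cdot,z)$ is a cone function of size $e^{-\|z\|^2/5}$. If $\|z-z'\|\le1$, then $r(\cdot,z)-r(\cdot,z')$ is a cone function of size $\|z-z'\|e^{-\|z\|^2/5}$.

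*Proof:* Take $x=0$. Put $\chi=1/g-1$ and

$$N(y,z)=\kappa(y-z)-\kappa(y)\kappa(z)(1+2y\cdot z).$$

For $y,z\ne0$ we have $\langle e_y,e_z\rangle=(\kappa(y-z)-\kappa(y)\kappa(z))/(g(y)g(z))$. Thus (9) holds with

$$r(y,z)=N(y,z)\big[\chi(y)+\chi(z)+\chi(y)\chi(z)\big]-\kappa(y)\kappa(z)(1+2y\cdot z).$$

Since $\kappa(y-z)=\kappa(y)\kappa(z)e^{2y\cdot z}$, Taylor's formula gives $N=(y\cdot z)^2N_1$, where

$$N_1(y,z)=4\kappa(y)\kappa(z)\int_0^1(1-t)e^{2ty\cdot z}\,dt .$$

The first term of $r$ therefore extends continuously by zero to $y=0$ and to $z=0$. With this extension, (9) holds there too.

Every derivative of $N_1$ is bounded by a polynomial times $\kappa(y-z)+\kappa(y)\kappa(z)$. The derivative $\partial^\alpha(y_iy_j\chi(y))$ is bounded by a polynomial times $(1+\|y\|^{1-|\alpha|})\kappa(y)$. Each term in the bracket contains a factor $\chi$, and both $\kappa(y-z)\kappa(y)$ and $\kappa(y-z)\kappa(z)$ are at most $e^{-(\|y\|^2+\|z\|^2)/3}$. Hence, for $|\beta|\le1$ and $y,z\ne0$,

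$$|\partial_y^\alpha\partial_z^\beta r(y,z)|\le C_\alpha\big(1+\|y\|^{1-|\alpha|}\big)e^{-(\|y\|^2+\|z\|^2)/4}.$$

Also, $\partial_y^\alpha r(y,\cdot)$ is continuous at zero for $y\ne0$. The first size bound follows. The second follows by integrating along the segment from $z$ to $z'$. □

**Proof of Theorem 1:** Proposition 1(a) gives $|F(\{x\})^2-G(\{x\})^2|\le4\eta$, so $a\le2\sqrt\eta$. Proposition 1(b) gives $|\lambda(F)-\lambda(G)|\le4\eta$. We may assume $\eta\le c$, since otherwise (1) holds after increasing $C$. Put

$$\mu=F-G,\quad\nu=F+G,\quad h=\psi*\mu,\quad H=\psi*\nu,\quad\varepsilon=\sup_x\int e^{-\|z-x\|^2/5}\,d\nu(z).$$

Since $m_F\le\sqrt{\lambda(F)}$ and $m_G\le\sqrt{\lambda(G)}$, every unit ball has $\nu$-mass $O(\sqrt c)$. Covering $\mathbb{R}^n$ by unit balls gives $\varepsilon\le C_n\sqrt c$. We may thus assume $\varepsilon\le1$, so that $2-H\ge1$. Below, $C$ depends only on $n$ and $\gamma$, and not on $c$.

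*The equation.* Substitute (9) into (5), for $F$ and for $G$, and subtract. Since $r$ is symmetric, we get

$$\big|(2-H)h-2\nabla H\cdot\nabla h-\mathcal R\big|\le8\eta\quad\text{on }\mathbb{R}^n, \tag{10}$$

where

$$\mathcal R(x)=\int\rho_{z-x}(x)\,d\nu(z),\qquad\rho_z(x)=\int r(y-x,z)\,d\mu(y).$$

By Lemmas 1 and 2, for $\|z-z'\|\le1$,

$$\|\rho_z\|_\gamma\le Ce^{-\|z\|^2/5}\|h\|_\gamma,\qquad\|\rho_z-\rho_{z'}\|_\gamma\le C\|z-z'\|e^{-\|z\|^2/5}\|h\|_\gamma .$$

Varying the argument and the subscript of $\rho_{z-x}(x)$ separately gives

$$\|\mathcal R\|_\gamma\le C\varepsilon\|h\|_\gamma. \tag{11}$$

*The vector field.* The bounds on $\psi$ and $\nabla\psi$ give $\|H\|_\gamma\le C\varepsilon$ and $\|\nabla H\|\le2$. Near zero, $\psi(y)+\|y\|$ is twice continuously differentiable, and $-\|y\|$ is concave. Thus $\nabla^2\psi(y)\preceq Ce^{-\|y\|^2/5}I$ for $y\ne0$. On a line through zero, the directional derivative of $\psi$ jumps downward, and our value at zero lies between its one-sided limits. Integrating along a segment and then against $\nu$ yields

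$$\big(\nabla H(x)-\nabla H(x')\big)\cdot(x-x')\le C\varepsilon\|x-x'\|^2. \tag{12}$$

*The maximum principle.* Suppose that $h\not\equiv0$. The function $h$ is $2$-Lipschitz, vanishes at infinity, and satisfies

$$h(x+v)=h(x)+\nabla h(x)\cdot v-\mu(\{x\})\|v\|+o(\|v\|).$$

Consequently, at a local extremum of $h-\vartheta$ with $\vartheta$ smooth, we have $\|\nabla h-\nabla\vartheta\|\le a$. Put $\delta=\eta+a$. Evaluating (10) at a maximum of $|h|$ gives

$$\|h\|_\infty\le C\varepsilon\|h\|_\gamma+8\delta. \tag{13}$$

Next we double the variables, as in the theory of viscosity solutions [8]. The quotient $(h(x)-h(x'))/\|x-x'\|^\gamma$ attains its supremum $L$ at some $x\ne x'$, because $h$ is Lipschitz and vanishes at infinity. Let $d=\|x-x'\|$.

If $d\le\delta$, then $L\le2\delta^{1-\gamma}$. Suppose that $d>\delta$. By maximality, both $\nabla h(x)$ and $\nabla h(x')$ lie within $a$ of $\gamma Ld^{\gamma-2}(x-x')$. Subtract (10) at the two points and use (11) and (12):

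$$(2-H(x))h(x)-(2-H(x'))h(x')\le C\varepsilon\|h\|_\gamma d^\gamma+16\delta .$$

The left side is at least $Ld^\gamma-C\varepsilon\|h\|_\infty d^\gamma$. In both cases, therefore,

$$L\le C\varepsilon\|h\|_\gamma+16\delta^{1-\gamma}. \tag{14}$$

Add (13) and (14), and choose $c$ so small that the terms containing $\varepsilon$ total at most $\|h\|_\gamma/2$. This proves (1).

If $\eta=0$, then $h=0$, and $\hat\psi>0$ gives $F=G$. Finally, a Schwartz function with compactly supported Fourier transform is the convolution of $\psi$ with an integrable function. Such functions are dense in $C_0(\mathbb{R}^n)$, so (1) gives the assertion on weak convergence. □

The next lemma is a version, for measures, of the uniqueness of matrix scaling due to Sinkhorn [15]. Here the matrix $1-\kappa(y-z)$ has a zero diagonal.

*Lemma 3:* If the support of $F$ has at least three points and $F^\sharp=\tau G^\sharp$ for some $\tau>0$, then $F=G$.

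*Proof:* Put $G'=\sqrt\tau\,G$, $\nu=F+G'$ and $\rho=d(F-G')/d\nu$. Then

$$F\otimes F-G'\otimes G'=\tfrac12\big(\rho(y)+\rho(z)\big)\,\nu\otimes\nu .$$

By hypothesis, this signed measure has zero marginals after multiplication by $1-\kappa(y-z)$. Integrating the bounded function $\rho(y)+\rho(z)$ against the product gives

$$\iint\big(\rho(y)+\rho(z)\big)^2\big(1-\kappa(y-z)\big)\,d\nu(y)\,d\nu(z)=0 .$$

Thus $\rho(y)=-\rho(z)$ for almost every pair with $y\ne z$. Up to null sets, each of $\{\rho>0\}$ and $\{\rho<0\}$ therefore has at most one point. If either has positive measure, then $\{\rho=0\}$ is null, and $\nu$ has at most two support points. This is excluded, so $F=G'$. Comparing total masses gives $\tau=1$. □

**Proof of Theorem 2:** If $F$ has at most two support points, Proposition 1(a) applies. It remains to prove the second assertion.

Suppose that the depths agree outside a bounded set. Their limits at infinity give $\lambda(G)=\lambda(F)<1$. Hence $U_F=U_G$ outside that set, and $G$ is not a point mass. We use the inequality

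$$j\|x-y\|^2+b\|y\|^2\ge\frac{jb}{j+b}\|x\|^2\qquad(j,b>0). \tag{15}$$

Proposition 1(b), (c), and (15) with $j=1$ give

$$m_G(x)\le Cm_F(x)\le C'e^{-b\|x\|^2/(1+b)} .$$

Choose $b'\in(2,b)$, and integrate this bound against $e^{b'\|x\|^2/(1+b')}$. By Tonelli's theorem and a Gaussian integral, $\int e^{b'\|y\|^2}dG(y)<\infty$. Thus the competitor also has light tails.

Let $f=\kappa*(F^\sharp-G^\sharp)$. Proposition 1(d) and (15) with $j=2$ give

$$|f(x)|\le Ce^{-2b'\|x\|^2/(2+b')} .$$

This holds first outside a bounded set, and then everywhere after increasing $C$. The coefficient $2b'/(2+b')$ exceeds one. Since $F^\sharp-G^\sharp$ is a finite measure, we also have $|\hat f(\xi)|\le Ce^{-\|\xi\|^2/4}$. By (F1), $f=0$. Hence $F^\sharp=G^\sharp$, and Lemma 3 completes the proof. □

**Proof of Theorem 3:** Put $s=\sigma^{-2}$. After translating $x$ to zero, $2(1-D_\kappa(x,F))^2$ is the $F\otimes F$-integral, over $y,z\ne0$, of

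$$\frac{1+e^{-s\|y-z\|^2}-e^{-s\|y\|^2}-e^{-s\|z\|^2}}{\sqrt{1-e^{-s\|y\|^2}}\sqrt{1-e^{-s\|z\|^2}}}.$$

This expression is holomorphic for $\operatorname{Re}s>0$. Let $s$ range over a compact subset of that half-plane. The numerator is a mixed second difference of a function with bounded derivatives up to order two, so its modulus is at most $C\min\{1,\|y\|\}\min\{1,\|z\|\}$. The denominator has a lower bound of the same form. The integral is therefore holomorphic in $s$.

Suppose that the exceptional bandwidths accumulate in $(0,\infty)$. By the identity theorem, the depths then agree at all bandwidths. Proposition 1 shows that $U_F=U_G$ at all bandwidths, and that $F$ and $G$ have the same atoms.

Let $\nu=F+G$ and $H=H_F+H_G$. Take a point $x$ that satisfies (F6) and is not an atom, and let $\sigma\to0$. Then $H(x)\ge c_x\sigma^n$. The kernel $\psi$ is a mixture of indicators of centered balls, and the balls of radius greater than a fixed $\rho$ have total weight at most $e^{-\rho^2/\sigma^2}=o(H(x))$. Hence

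$$H_F(x)/H(x)\to(dF/d\nu)(x).$$

We claim that $U_F(x)=2H_F(x)+o(H(x))$. In (6), the remainder is $o(H(x))$ because $m_F(x)\to0$. The integral over $\|y-x\|>\rho$ is also $o(H(x))$. For $\|y-x\|\le\rho$ and $\|z-x\|>2\rho$, the rescaled form of (7) shows that $\langle e_y,\phi_z\rangle\to0$ uniformly. Thus, uniformly for $\|y-x\|\le\rho$,

$$|\langle e_y,\bar\phi\rangle|\le\sqrt2\,F(B(x,2\rho))+o(1).$$

Letting $\rho\downarrow0$ proves the claim.

The same statements hold for $G$. Since $U_F=U_G$, the densities $dF/d\nu$ and $dG/d\nu$ agree at almost every nonatom. They also agree at the atoms. Hence $F=G$, a contradiction. □

Two further lemmas are needed for Theorem 4. The first is a special case of K. Stein's theory of holomorphic factorization [19]. We include a proof.

*Lemma 4:* Let $f_1,f_2$ be entire on $\mathbb C^n$, with $f_1$ nonconstant and $df_1\wedge df_2=0$. Then $f_i=A_i\circ s$ for an entire function $s$ on $\mathbb C^n$ and entire functions $A_1,A_2$ on $\mathbb C$.

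*Proof:* Near a given point, choose coordinates $(\zeta,z')$ such that $f_1$ is nonconstant on the $\zeta$-line through that point. By Weierstrass preparation, the equation $f_1(\zeta,z')=w$ has a fixed number of nearby roots $\zeta_j(w,z')$, counted with multiplicity. The polynomial

$$\prod_j\big(X-f_2(\zeta_j,z')\big)$$

has coefficients holomorphic in $(w,z')$. On the dense set where the roots are simple, the hypothesis shows that each $f_2(\zeta_j,z')$ has zero derivative in $z'$. The coefficients therefore depend on $w$ alone.

Thus $(f_1,f_2)$ maps a neighborhood into a plane analytic curve. Since the ring of holomorphic germs is an integral domain, the image lies in one irreducible branch. This branch is unique because the map is nonconstant. Compose $(f_1,f_2)$ with the inverse of an injective Puiseux parametrization of the branch. The result is holomorphic by Riemann's extension theorem. It is nonconstant, and hence open.

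The germs of branches obtained in this way form a connected Riemann surface, with these parametrizations as charts. It is Hausdorff because distinct branches at a point meet locally only at that point. Both $f_i$ factor through the natural holomorphic map from $\mathbb C^n$ onto this surface.

The surface carries a nonconstant holomorphic function, so its universal cover is the disk or $\mathbb C$. The map from $\mathbb C^n$ lifts to the cover, and Liouville's theorem excludes the disk. The lift is the required function $s$. □

*Lemma 5:* Let $n\ge2$. Let $M_1,M_2$ be nonzero finite positive measures with compact support, and put $f_i=\kappa*M_i$. If $df_1\wedge df_2=0$ on $\mathbb{R}^n$, then $M_1$ and $M_2$ are proportional, or both are spherically symmetric about a common point.

*Proof:* The functions $f_i$ extend to $\mathbb C^n$ as $e^{-z\cdot z}$ times entire functions of exponential type. The identity $df_1\wedge df_2=0$ extends with them. Write $f_i=A_i\circ s$ by Lemma 4, and assume that the measures are not proportional. Then $B=A_2/A_1$ is nonconstant.

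Fix a real unit vector $\omega$. Put $s_\omega(\zeta)=s(\zeta\omega)$, and write $f_i(\zeta\omega)=e^{-\zeta^2}E_i(\zeta)$. The functions $E_i$ have exponential type and are positive on $\mathbb R$. In particular, $s_\omega$ is nonconstant.

*The function $s_\omega$ has exponential type.* Choose a circle on which $B$ is finite and omits the value $E_2(0)/E_1(0)$. For $w$ on this circle, every zero of $s_\omega-w$ is a zero, of at least the same multiplicity, of

$$E_2-B(w)E_1=E_1\cdot\big(B\circ s_\omega-B(w)\big).$$

Jensen's formula gives $N(r,w,s_\omega)=O(r)$, uniformly in $w$. Now apply (F5).

*It is a polynomial.* Otherwise (F4) provides arbitrarily large circles on which $|A_1|>\sup_{\mathbb{R}^n}f_1$. The curve $s_\omega([0,\infty))$ cannot meet these circles, so it is bounded. Its cluster set at infinity is connected and consists of zeros of $A_1$. It is therefore a single zero $w_0$, of some multiplicity $k$. For large real $\zeta$,

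$$|s_\omega(\zeta)-w_0|^k\le Ce^{-\zeta^2}E_1(\zeta).$$

By (F3), $s_\omega$ is constant, a contradiction.

*Its degree is at most two.* Suppose that the degree is $k\ge3$, and put $\epsilon=e^{2\pi i/k}$. A $k$th root of $s_\omega$ is a conformal coordinate near infinity. Rotating this coordinate gives a function $\tau(\zeta)=\epsilon\zeta+O(1)$ with $s_\omega(\tau(\zeta))=s_\omega(\zeta)$. Hence

$$E_1(\zeta)=e^{\zeta^2-\tau(\zeta)^2}E_1(\tau(\zeta)).$$

Since $\epsilon^2\ne1$, there is a ray on which $(\epsilon^2-1)\zeta^2$ is positive. Along this ray $E_1$ decays faster than every exponential, contrary to (F3).

Since $\omega$ was arbitrary, $s$ is a polynomial of degree at most two. Let $p$ be its real or imaginary part on $\mathbb{R}^n$, chosen to be nonconstant. Wherever $df_1\ne0$, the form $ds$ is a multiple of $df_1$. It follows that $dp\wedge df_1=dp\wedge df_2=0$ on $\mathbb{R}^n$.

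Suppose that $M_1$ is supported in $B(0,R)$. As $r\to\infty$, uniformly in $\omega$,

$$-\log f_1(r\omega)=r^2+O(r),\qquad-\partial_r\log f_1(r\omega)\ge2(r-R). \tag{16}$$

For large $t$, the level set $\{f_1=e^{-t^2}\}$ is thus a smooth radial graph $r=t+O(1)$ over the unit sphere. It is connected because $n\ge2$, so $p$ is constant on it. Letting $t\to\infty$ shows that the leading homogeneous part of $p$ is constant on the unit sphere. Therefore $p=c_1\|x-x_0\|^2+c_2$ with $c_1\ne0$.

Both $f_i$ are consequently constant on spheres centered at $x_0$. Convolution with $\kappa$ is injective and commutes with orthogonal maps about $x_0$. Hence both $M_i$ are spherically symmetric. □

**Proof of Theorem 4:** Away from the support of $F$,

$$U_F(x)=\iint\Phi\big(\kappa(x-y),\kappa(x-z),\kappa(y-z)\big)\,dF(y)\,dF(z),$$

where

$$\Phi(u,v,k)=1+k-\frac{1+k-u-v}{\sqrt{(1-u)(1-v)}}=\frac{(1-k)(u+v)}2+O(u^2+v^2).$$

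The function $\Phi$ is analytic for $u,v<1$, and the expansion at $u=v=0$ is uniform for $k\in[0,1]$. Hence $U_F$ and $U_G$ are real analytic on $\Omega$. By Proposition 1(b) and (c), $U_F$ is not constant on any ball in $\Omega$. Thus $G$ is not a point mass, and $F^\sharp$ and $G^\sharp$ have the same supports as $F$ and $G$.

Put $f_1=\kappa*F^\sharp$ and $f_2=\kappa*G^\sharp$. Differentiating the expansion gives, for large $\|x\|$,

$$\nabla U_F=\nabla f_1+O\big(e^{-2\|x\|^2+C\|x\|}\big),\qquad\nabla f_1=O\big(e^{-\|x\|^2+C\|x\|}\big). \tag{17}$$

The same bounds hold for $U_G$ and $f_2$.

On the given ball, $\nabla U_F$ and $\nabla U_G$ are linearly dependent. Otherwise some direction would increase one depth and decrease the other. By analyticity, $dU_F\wedge dU_G=0$ throughout $\Omega$. By (17), every minor

$$J=\partial_if_1\,\partial_jf_2-\partial_jf_1\,\partial_if_2$$

is $O(e^{-3\|x\|^2+C\|x\|})$ on $\mathbb{R}^n$. On the other hand, $e^{2z\cdot z}J(z)$ is entire of exponential type. Applying (F3) on each real line through zero gives $J=0$.

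Lemma 5 now applies to $F^\sharp$ and $G^\sharp$. If they are proportional, Lemma 3 gives $F=G$. Otherwise both are spherically symmetric about a point $x_0$, and so both have infinite support. The map $F\mapsto F^\sharp$ commutes with orthogonal maps about $x_0$. Lemma 3 then shows that $F$ and $G$ are invariant under all these maps.

Finally, (16) and (17) show that the depth of any compactly supported distribution, other than a point mass, strictly decreases along rays at large distances. This justifies the remark on spherical distributions after Theorem 4. □
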